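\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\PAL}{\ensuremath{\mathit{PAL}}}
\newcommand{\APAL}{\ensuremath{\mathit{APAL}}}
\newcommand{\PAPAL}{\ensuremath{\mathit{APAL}^{+}}}
\newcommand{\Lel}{\mathcal{L}_{\mathit{el}}}
\newcommand{\Lpos}{\mathcal{L}^{+}_{\mathit{el}}}
\newcommand{\Lapal}{\mathcal{L}_{\mathit{apal}}}
\newcommand{\Lpapal}{\mathcal{L}^{+}_{\mathit{apal}}}
\newcommand{\ext}[1]{[\![#1]\!]}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\C}{\mathcal{C}}

\title{A Short Proof that Arbitrary and Positive\\ Announcements are Incomparable for Multiple Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

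\begin{document}
\maketitle

\begin{abstract}
\emph{Arbitrary public announcement logic} (\APAL) has a quantifier over announcements of epistemic formulas. In its variant \PAPAL{} the quantifier ranges over \emph{positive} formulas only. Van Ditmarsch, French and Hales proved that, with at least two agents, the two logics have incomparable expressivity on S5 models. We give a short proof by quantifier elimination. For each logic we exhibit a class of models on which its quantifier reduces to a finite disjunction of announcements, while the other quantifier detects the removal of a distant state. The proof needs two agents and one atom, and shows that the logics are already incomparable on finite models.
\end{abstract}

\section{Introduction and overview}

In public announcement logic (\PAL) \cite{plaza}, the formula $\dia{\psi}\phi$ says that $\psi$ is true and that $\phi$ holds once the states falsifying $\psi$ have been deleted. The logic \APAL{} \cite{apal} adds formulas $\Diamond\phi$, saying that $\dia{\psi}\phi$ holds for some epistemic $\psi$. The logic \PAPAL{} of van Ditmarsch, French and Hales \cite{positive} has $\Diamond^+\phi$ instead. Here $\psi$ must be positive, so that negation is applied to atoms only. They proved that, with at least two agents, each of these two logics expresses a property that the other cannot \cite[Section~5]{positive}.

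Their proof, the only earlier one known to us, works with two families of infinite chains. It determines the refinements on these chains and, from those, the possible effects of positive announcements. Then, by a separate induction for each logic, it shows that bounded bisimulations between submodels preserve formulas with nested announcements and quantifiers. It also draws on the bisimulation invariance of \PAPAL{} and on distinguishing formulas for finite sets of states.

We choose the models so that the quantifier can be eliminated instead. After an announcement, the truth of an epistemic formula depends only on a ball around the actual state. If the atom $p$ is constant on that ball, one might as well have announced $p$ or $\neg p$. Otherwise we use one of two observations.
\begin{itemize}
\item On a chain where agent $b$ always knows whether $p$, a \emph{positive} announcement that leaves such a ball cannot have deleted anything.
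\item On a chain where $p$ is true only at the two ends, and the ends are attached by different agents, the ball contains an end. It is then defined by the distance to that end, \emph{whatever} was announced.
\end{itemize}
Either way a fixed finite list of announcements is enough, and the logic in question collapses to epistemic logic. Both directions of the theorem then follow by comparing a long chain with the same chain less its last state. No refinement has to be computed, and no bisimulation argument for quantified formulas is needed.

Several ingredients come from earlier work. The formula $\Diamond(K_ap\land\neg K_bK_ap)$ was used by Balbiani \emph{et al.}\ \cite{apal} to separate \APAL{} from \PAL. Cutting a chain by announcing the distance to a remote end is an idea of Kooi, reported in \cite[Section~2.3]{positive} and \cite[Section~3.3]{survey}. Our first pair of models is a finite version of the pair in \cite[Section~5.2]{positive}, where it is shown that positive announcements on those models and their submodels act like $p$, $\neg p$ or $\top$. Lemma~\ref{fold} obtains this effect from a single map onto two states. It is an application of the known preservation of positive formulas under refinement \cite{rml}, and we prove the instance we need. That a quantifier over Boolean announcements cannot see distant states was used in \cite{bapal} to separate it from the \APAL{} quantifier. What we add is the common elimination argument, together with the models and the formula that make it work for the second direction.

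Section~\ref{prelim} contains the definitions and some elementary facts about formulas without quantifiers. Section~\ref{expr} proves the elimination lemma and then the two directions of the theorem.

\section{Public announcement logics}\label{prelim}

Let $A$ be a set of agents and $P$ a set of atoms, each finite or countably infinite. We assume throughout that $A$ contains two distinct agents $a,b$ and that $P$ contains an atom $p$. The assumption on agents is necessary, since for one agent both logics are as expressive as \PAL{} \cite{apal,positive}.

\subsection{Structural notions}

An \emph{epistemic model} (or S5 model) $M=(S,\sim,V)$ has a non-empty set $S$ of states, an equivalence relation $\sim_c$ on $S$ for each $c\in A$, and a set $V(q)\subseteq S$ for each $q\in P$. We write $M_s$ for $M$ with actual state $s$. For non-empty $T\subseteq S$, the \emph{restriction} $M|T$ has domain $T$ and the relations and valuation induced by $M$.

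\begin{definition}
Let $S$ be a finite non-empty set of integers. A \emph{link} is a pair $\{i,i+1\}\subseteq S$. It is an \emph{$a$-link} if $i$ is even and a \emph{$b$-link} if $i$ is odd. A model with domain $S$ is a \emph{chain} if
\begin{itemize}
\item for $c\in\{a,b\}$, we have $s\sim_c t$ iff $s=t$ or $\{s,t\}$ is a $c$-link;
\item all other agents have the identity relation, and all atoms other than $p$ are false everywhere.
\end{itemize}
A link is \emph{mixed} if $p$ is true at exactly one of its two states. The \emph{ball} $B_n(M,s)$ consists of the states reachable from $s$ along at most $n$ links of the chain $M$.
\end{definition}

We allow gaps in $S$, so every restriction of a chain is a chain. We write $[i,j]$ for $\{i,\dots,j\}$. A ball $B_n(M,s)$ is such an interval, and it has at most $2n+1$ elements.

\subsection{Syntax and semantics}

\begin{definition}
With $q\in P$ and $c\in A$, the \emph{epistemic} formulas, the \emph{positive} formulas, and the formulas of \APAL{} and \PAPAL{} are given, respectively, by
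\[
\begin{array}{ll}
\Lel: & \phi ::= q \mid \neg\phi \mid \phi\land\phi \mid K_c\phi\\[2pt]
\Lpos: & \phi ::= q \mid \neg q \mid \phi\land\phi \mid \phi\lor\phi \mid K_c\phi\\[2pt]
\Lapal: & \phi ::= q \mid \neg\phi \mid \phi\land\phi \mid K_c\phi \mid \dia{\phi}\phi \mid \Diamond\phi\\[2pt]
\Lpapal: & \phi ::= q \mid \neg\phi \mid \phi\land\phi \mid K_c\phi \mid \dia{\phi}\phi \mid \Diamond^+\phi.
\end{array}
\]
Atoms and Boolean connectives are interpreted as usual. Writing $\ext{\psi}_M=\{s\mid M_s\models\psi\}$ and $M|\psi=M|\ext{\psi}_M$, the other clauses are
\[
\begin{array}{lll}
M_s\models K_c\phi &\text{iff}& M_t\models\phi\text{ for all }t\sim_c s\\
M_s\models\dia{\psi}\phi &\text{iff}& M_s\models\psi\text{ and }(M|\psi)_s\models\phi\\
M_s\models\Diamond\phi &\text{iff}& M_s\models\dia{\psi}\phi\text{ for some }\psi\in\Lel\\
M_s\models\Diamond^+\phi &\text{iff}& M_s\models\dia{\psi}\phi\text{ for some }\psi\in\Lpos.
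\end{array}
\]
\end{definition}

These are the logics of \cite{positive}, with the dual dynamic operators taken as primitive. Two formulas are \emph{equivalent on} a class of models if they agree at every state of every model in it. A logic is \emph{at least as expressive as} another on that class if every formula of the second is equivalent there to a formula of the first. They are \emph{incomparable} if this fails in both directions.

The \emph{depth} $d(\phi)$ of an epistemic formula is its maximal nesting of knowledge operators. We abbreviate
\[
L_c\phi:=\neg K_c\neg\phi,\qquad E\phi:=K_a\phi\land K_b\phi,\qquad L\phi:=L_a\phi\lor L_b\phi,
\]
and write $E^k$ and $L^k$ for $k$-fold iteration. In a chain $M$, the formula $E^k\phi$ holds at $s$ iff $\phi$ holds at all states of $B_k(M,s)$, and $L^k\phi$ holds at $s$ iff $\phi$ holds at some state of $B_k(M,s)$. If $\phi$ is positive, so is $E^k\phi$.

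The following facts are standard. See \cite{blackburn} for background; the third is due to Plaza \cite{plaza}.

\begin{lemma}\label{standard}
Let $\phi,\psi\in\Lel$.
\begin{enumerate}
\item\label{local} If $M$ is a chain with domain $S$, $d(\phi)\le n$ and $B_n(M,s)\subseteq T\subseteq S$, then $M_s\models\phi$ iff $(M|T)_s\models\phi$.
\item\label{const} If all states of $M$ and of $N$ satisfy the same atoms, then $M_s\models\phi$ iff $N_t\models\phi$, for all $s$ and $t$.
\item\label{reduce} The formula $\dia{\psi}\phi$ is equivalent on all models to an epistemic formula.
\end{enumerate}
\end{lemma}

\begin{proof}
Item \ref{local} follows by induction on $\phi$: if $n\ge1$ and $t\sim_c s$, then $t\in B_{n-1}(M,t)\subseteq T$. In the models of item \ref{const}, erasing all knowledge operators from $\phi$ does not change its truth value. For item \ref{reduce}, take $\psi\land\phi^\psi$, where the translation $(\cdot)^\psi$ fixes atoms, commutes with $\neg$ and $\land$, and sends $K_c\chi$ to $K_c(\psi\to\chi^\psi)$.
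\end{proof}

\subsection{Positive formulas}

We need just one property of positive formulas.

\begin{lemma}\label{fold}
Let $M$ be a chain without mixed $b$-links. A positive formula that is true at both states of some mixed link is true at every state of $M$.
\end{lemma}

\begin{proof}
Let $\{u,v\}$ be the mixed link, so $u\sim_a v$. For each state $s$, let $f(s)$ be the one of $u,v$ that agrees with $s$ on $p$. Then $s\sim_c t$ implies $f(s)\sim_c f(t)$. For $c=a$ this holds because $u\sim_a v$. For $c\ne a$, the states $s,t$ agree on $p$, so $f(s)=f(t)$.

It suffices to show, by induction on positive $\psi$, that $M_{f(s)}\models\psi$ implies $M_s\models\psi$ for all $s$. This is immediate for literals, conjunctions and disjunctions. If $M_{f(s)}\models K_c\psi$ and $t\sim_c s$, then $f(t)\sim_c f(s)$, so $M_{f(t)}\models\psi$ and hence $M_t\models\psi$.
\end{proof}

\section{Expressivity}\label{expr}

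\subsection{Eliminating a quantifier}

We treat the two logics together. Let $(\Gamma,Q,\mathcal L)$ be either $(\Lel,\Diamond,\Lapal)$ or $(\Lpos,\Diamond^+,\Lpapal)$.

\begin{lemma}\label{elim}
Let $\C$ be a class of chains closed under restriction. Suppose that for each $n$ there is a finite set $\Gamma_n\subseteq\Gamma$ with the following property.
\begin{quote}
If $M\in\C$, $\psi\in\Gamma$, $M_s\models\psi$, and the ball $B=B_n(M|\psi,s)$ contains a mixed link, then $B\subseteq\ext{\chi}_M\subseteq\ext{\psi}_M$ for some $\chi\in\Gamma_n$.
\end{quote}
Then every formula of $\mathcal L$ is equivalent on $\C$ to an epistemic formula.
\end{lemma}

\begin{proof}
We first show that, for epistemic $\phi$ of depth $n$,
\begin{equation}\label{law}
Q\phi\quad\text{is equivalent on $\C$ to}\quad\bigvee_{\chi\in\Gamma_n\cup\{p,\neg p\}}\dia{\chi}\phi .
\end{equation}
Each disjunct implies $Q\phi$, as $\chi\in\Gamma$. Conversely, let $M\in\C$ and $M_s\models\dia{\psi}\phi$ with $\psi\in\Gamma$, and put $B=B_n(M|\psi,s)$. By Lemma~\ref{standard}.\ref{local} applied to $M|\psi$, we have $(M|T)_s\models\phi$ whenever $B\subseteq T\subseteq\ext{\psi}_M$.

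If $B$ contains a mixed link, the hypothesis therefore gives $\chi\in\Gamma_n$ with $M_s\models\dia{\chi}\phi$. If not, $p$ is constant on the interval $B$. Let $\chi$ be whichever of $p,\neg p$ holds at $s$. All states of $M|B$ and of $M|\chi$ satisfy the same atoms, and $(M|B)_s\models\phi$. So $M_s\models\dia{\chi}\phi$ by Lemma~\ref{standard}.\ref{const}. This proves \eqref{law}.

Evaluating a formula in a model of $\C$ involves only restrictions of that model, and these are again in $\C$. Replacing a subformula by one equivalent on $\C$ thus preserves equivalence on $\C$. We can now remove all quantifiers and announcements, innermost first, using \eqref{law} and Lemma~\ref{standard}.\ref{reduce}.
\end{proof}

\subsection{APAL$^+$ is not at least as expressive as APAL}

Let $\C_1$ be the class of chains without mixed $b$-links. It is closed under restriction. For $m\ge2$, let $M^m$ be the chain on $[-m,m]$ with $V(p)=\{-1,0\}$, and let $\bar M^m$ be $M^m$ without the state $m$ (Figure~\ref{figM}). Both are in $\C_1$. Put
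\[
\alpha:=K_ap\land\neg K_bK_ap .
\]

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,x=1.9cm]
\node[label=below:{$-m$}] (l) at (-3.3,0) {$\neg p$};
\node[label=below:{$-2$}] (u) at (-2,0) {$\neg p$};
\node[label=below:{$-1$}] (v) at (-1,0) {$p$};
\node[label=below:{$0$}] (w) at (0,0) {$\underline{p}$};
\node[label=below:{$1$}] (x) at (1,0) {$\neg p$};
\node[label=below:{$m-1$}] (y) at (2.3,0) {$\neg p$};
\node[draw,thin,label=below:{$m$}] (z) at (3.3,0) {$\neg p$};
\draw[dashed] (l)--(u);
\draw (u)--node[above]{$a$}(v);
\draw (v)--node[above]{$b$}(w);
\draw (w)--node[above]{$a$}(x);
\draw[dashed] (x)--(y);
\draw (y)--(z);
\end{tikzpicture}
\caption{The chain $M^m$, with actual state $0$. Deleting the boxed state gives $\bar M^m$.}\label{figM}
\end{figure}

\begin{lemma}\label{collapse1}
Every formula of $\Lpapal$ is equivalent on $\C_1$ to an epistemic formula.
\end{lemma}

\begin{proof}
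By Lemma~\ref{fold}, a positive announcement that keeps a mixed link keeps every state. So Lemma~\ref{elim} applies with $\Gamma_n=\{p\lor\neg p\}$.
\end{proof}

\begin{lemma}\label{sep1}
For all $m\ge2$, $M^m_0\models\Diamond\alpha$ and $\bar M^m_0\not\models\Diamond\alpha$.
\end{lemma}

\begin{proof}
In $M^m$ the formula $E^{m-1}\neg p$ is true exactly at $m$. Hence announcing $\neg L^{m-1}E^{m-1}\neg p$ leaves the states $[-m,0]$. Afterwards $K_ap$ is true at $0$ and false at $-1$, so $\alpha$ holds at $0$.

The reflection $i\mapsto-1-i$ is an automorphism of $\bar M^m$. It preserves the truth of every epistemic formula $\psi$, and so is also an automorphism of $\bar M^m|\psi$ for every such $\psi$ true at $0$. In that restriction $K_ap$ thus has the same value at $0$ and at $-1$. These two states form the $b$-class of $0$, so $\alpha$ fails at $0$.
\end{proof}

\begin{theorem}\label{thm1}
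With at least two agents, no formula of $\Lpapal$ is equivalent to $\Diamond\alpha$, even on finite epistemic models.
\end{theorem}

\begin{proof}
Otherwise, by Lemma~\ref{collapse1}, $\Diamond\alpha$ is equivalent on $\C_1$ to an epistemic formula $\phi$. Take $m\ge2$ with $m>d(\phi)$. By Lemma~\ref{standard}.\ref{local}, $M^m_0$ and $\bar M^m_0$ agree on $\phi$. This contradicts Lemma~\ref{sep1}.
\end{proof}

\subsection{APAL is not at least as expressive as APAL$^+$}

For even $m\ge4$, let $N^m$ be the chain on $[0,m]$ with $V(p)=\{0,m\}$, and let $\bar N^m$ be $N^m$ without the state $m$ (Figure~\ref{figN}). The mixed links of $N^m$ are the $a$-link $\{0,1\}$ and the $b$-link $\{m-1,m\}$. Let $\C_2$ be the class of all restrictions of the chains $N^m$. Put
\[
\beta:=L_a(\neg p\land K_bL_ap).
\]

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,x=1.9cm]
\node[label=below:{$0$}] (u) at (0,0) {$\underline{p}$};
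\node[label=below:{$1$}] (v) at (1,0) {$\neg p$};
\node[label=below:{$2$}] (w) at (2,0) {$\neg p$};
\node[label=below:{$m-1$}] (y) at (3.6,0) {$\neg p$};
\node[draw,thin,label=below:{$m$}] (z) at (4.6,0) {$p$};
\draw (u)--node[above]{$a$}(v);
\draw (v)--node[above]{$b$}(w);
\draw[dashed] (w)--(y);
\draw (y)--node[above]{$b$}(z);
\end{tikzpicture}
\caption{The chain $N^m$, with actual state $0$. Deleting the boxed state gives $\bar N^m$.}\label{figN}
\end{figure}

\begin{lemma}\label{collapse2}
Every formula of $\Lapal$ is equivalent on $\C_2$ to an epistemic formula.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{elim} with
\[
\Gamma_n=\{\,L^k(p\land L_c\neg p)\mid c\in\{a,b\},\ k\le2n\,\}.
\]
Let $M$ be a restriction of $N^m$, and suppose that $B=B_n(M|\psi,s)$ contains a mixed link. As $B\subseteq\ext{\psi}_M$, it suffices to find $\chi\in\Gamma_n$ with $\ext{\chi}_M=B$.

If the link is $\{0,1\}$, then $B=[0,k]$ for some $k\le2n$. In $M$ the formula $p\land L_a\neg p$ is true exactly at $0$. Since $M$ contains all of $[0,k]$, the formula $L^k(p\land L_a\neg p)$ is true exactly on $B$.

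If the link is $\{m-1,m\}$, then $B=[m-k,m]$ for some $k\le2n$. Now $p\land L_b\neg p$ is true exactly at $m$, and $L^k(p\land L_b\neg p)$ is true exactly on $B$.
\end{proof}

\begin{lemma}\label{sep2}
For all even $m\ge4$, $N^m_0\models\Diamond^+\beta$ and $\bar N^m_0\not\models\Diamond^+\beta$.
\end{lemma}

\begin{proof}
Consider any restriction of $N^m$ containing $0$. There $L_ap$ is true at $1$ and false at $2$, whenever these states are present. So $\beta$ holds at $0$ iff the restriction contains $1$ but not $2$.

In $N^m$ the formula $\neg p\lor K_bp$ fails exactly at $m$. The positive formula $E^{m-2}(\neg p\lor K_bp)$ is therefore true exactly at $0$ and $1$, and announcing it makes $\beta$ true at $0$.

The chain $\bar N^m$ has no mixed $b$-link. By Lemma~\ref{fold}, a positive announcement in $\bar N^m$ that keeps $0$ and $1$ also keeps $2$. So none makes $\beta$ true at $0$.
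\end{proof}

\begin{theorem}\label{thm2}
With at least two agents, no formula of $\Lapal$ is equivalent to $\Diamond^+\beta$, even on finite epistemic models.
\end{theorem}

\begin{proof}
Otherwise, by Lemma~\ref{collapse2}, $\Diamond^+\beta$ is equivalent on $\C_2$ to an epistemic formula $\phi$. Take an even $m\ge4$ with $m>d(\phi)$. By Lemma~\ref{standard}.\ref{local}, $N^m_0$ and $\bar N^m_0$ agree on $\phi$. This contradicts Lemma~\ref{sep2}.
\end{proof}

\begin{corollary}
With at least two agents and at least one atom, \APAL{} and \PAPAL{} are incomparable, both on all epistemic models and on the finite ones.
\end{corollary}

\begin{proof}
Formulas equivalent on all models are equivalent on the finite ones, so both claims follow from Theorems~\ref{thm1} and~\ref{thm2}.
\end{proof}

\section{Conclusion}

Both directions of the multi-agent incomparability theorem of \cite{positive} follow from one reduction law, \eqref{law}, applied to two classes of finite chains. The separating formulas have one atom, two agents and one quantifier each. Since both logics contain \PAL, we also recover that, with at least two agents, each is strictly more expressive than \PAL.

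\end{document}
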